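# Streaming Kernel PCA with Tail Error in Near-Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel principal component analysis represents $n$ points of $\mathbb R^d$ by short vectors whose inner products approximate the kernel matrix $G$. For shift-invariant kernels, Ghashami, Perry and Phillips compute such an embedding in one pass, with spectral error $\varepsilon n$ and space $\tilde O(d/\varepsilon^2+1/\varepsilon^3)$. Later Nyström methods replace $n$ in the error by $\tau_k$, the sum of all but the $k$ largest eigenvalues of $G$, and store $\tilde O(k+1/\varepsilon)$ data points.

We show that $\tilde O(k)$ data points and a sketch of size independent of $d$ suffice. Our one-pass algorithm returns an embedding of dimension $\ell=k+\lceil 2/\varepsilon\rceil$ with spectral error $\varepsilon\tau_k+\xi n$ in space $\tilde O(kd+\ell^2)$, where $\xi$ affects the space only through logarithms. For the Gaussian kernel in high dimension, we prove that this space is optimal up to logarithmic factors.

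## 1 Introduction

Kernel principal component analysis (KPCA) [2] applies PCA to data that has been lifted into the feature space of a kernel $K$. Given points $a_1,\dots,a_n\in\mathbb R^d$, it diagonalizes the Gram matrix $G_{st}=K(a_s,a_t)$. A streaming algorithm can store neither $G$ nor the points. It returns instead a map $f:\mathbb R^d\to\mathbb R^\ell$, and its error is the distance from $G$ to the matrix $\tilde G_{st}=\langle f(a_s),f(a_t)\rangle$.

There are two standard ways to build $f$. Nyström methods [3] keep at least one data point per output coordinate, at a cost of $d$ words each. The SKPCA algorithm of Ghashami, Perry and Phillips [1] keeps one vector of random Fourier features [4] per output coordinate, at a cost of about $1/\varepsilon^2$ words each. In both cases every direction costs as much as the first.

We show that later directions can be stored more cheaply. Once $D$ directions have been removed, the remaining data can be projected to about $\ell^2/D$ dimensions. The next $2D$ directions then cost about $\ell^2$ words in total, whatever the value of $D$. Repeating this step gives a cascade of logarithmically many sketches, and all of them can be built in the same pass.

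**Background and Notation.** The kernel is real, continuous, positive definite and shift-invariant, with $K(x,x)=1$. Thus $K(x,y)=\mathbf E\cos\langle\omega,x-y\rangle$ for a random frequency $\omega$. We assume that $\omega$ can be generated in $O(d)$ time from $O(d)$ uniform random words, as it can for the Gaussian and Laplace kernels.

The stream is arbitrary but fixed in advance, and its length $n$, or an upper bound on it, is known. As in [1], we count words and arithmetic operations. Our space bounds include all stored randomness.

We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $X^\dagger$ for the pseudoinverse, and $[X]_r$ for a best rank-$r$ approximation. Eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$ and padded with zeros. The *tail* is $\tau_k(G)=\sum_{i>k}\lambda_i(G)$, abbreviated $\tau_k$. The Gram matrix of the first $r$ coordinates of $f$ is $\tilde G^{(r)}$. The notation $\tilde O$ hides powers of $\log(n/(\varepsilon\xi\delta))$, where $\delta$ is the failure probability.

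### 1.1 Related Work

**Matrix Sketching.** Frequent Directions (FD) [5, 6] approximates $A^TA$ with spectral error $\varepsilon\|A-[A]_k\|_F^2$ in space $O((k+1/\varepsilon)d)$. This space is necessary for the covariance matrix [6, Theorem 1.3].

The Gram matrix $AA^T$ survives a random projection of the rows of $A$, to a dimension governed by the stable rank [9]. This has been used to save space in anomaly detection [10]. We use subsampled Hadamard projections [7, 8], and Lemma 2 is a limited-independence form of their known guarantee. Removing leading directions before randomizing is a familiar way to reduce variance, as in Hutch++ [11].

**Incremental Kernel PCA.** Xie, Liang and Song [12] and Ullah et al. [13] analyze stochastic updates on random features. They assume independent samples and bound population quantities. We follow [12] in regenerating features from seeds.

**Nyström-Based Methods for Kernel PCA.** Sampling by ridge leverage scores [14] gives spectral error $\lambda$ with $\tilde O(\operatorname{tr}G(G+\lambda I)^{-1})$ landmarks [15, Theorem 3]. The sampling can be done in one pass [16]. For $\lambda\ge\varepsilon\tau_k$ this means $\tilde O(k+1/\varepsilon)$ landmarks, which is the best previous bound we know for tail error. No Nyström method can use fewer landmarks than the number of eigenvalues above $\lambda$.

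Our first stage uses the online residual sampling rule of Bhaskara et al. [17]. We analyze it with determinants, in the spirit of [18, 19].

**Random Fourier Features for Kernel PCA.** The main theorem of [1] uses $O(\varepsilon^{-2}\log(n/\delta))$ features and an FD sketch with $4/\varepsilon$ rows to get $\|G-\tilde G\|_2\le\varepsilon n$. Structured features [20, 21] reduce the cost of the feature map, but the FD sketch still has $\varepsilon^{-3}$ entries. Landmarks and random features have been combined for Gaussian process sampling [23]. Section 3.3 uses the recursive tensor sketching idea of Ahle et al. [22].

### 1.2 Our Result vs. Previous Streaming

Our main result, Theorem 7, gives an embedding of dimension $\ell=k+\lceil2/\varepsilon\rceil$ with

$$\|G-\tilde G\|_2\le\varepsilon\tau_k+\xi n$$

in $\tilde O(kd+\ell^2)$ words. Its coordinates are ordered, and every prefix is a near-optimal approximation of its rank.

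| | Error | Space | Test time |
|---|---|---|---|
| SKPCA [1] | $\varepsilon n$ | $d/\varepsilon^2+1/\varepsilon^3$ | $d/\varepsilon^2+1/\varepsilon^3$ |
| Nyström [15, 16] | $\varepsilon\tau_k+\xi n$ | $kd+d/\varepsilon+\ell^2$ | $\ell d+\ell^2$ |
| Theorem 7, $k=1$ | $\varepsilon n$ | $d+1/\varepsilon^2$ | $d/\varepsilon^2$ |
| Theorem 7 | $\varepsilon\tau_k+\xi n$ | $kd+\ell^2$ | $kd/\xi^2+\ell^2$ |
| Lower bound (Theorem 12) | $\varepsilon\tau_k+\xi n$ | $kd+1/\varepsilon^2$ | |

*Table 1. Logarithmic factors are omitted. Test time is the time to evaluate $f$ once. Nyström is given the right ridge parameter. The lower bound assumes $k\ge2$, $d\gtrsim\ell\log d$ and $\xi\lesssim1/(kd)$.*

To recover the guarantee of [1] with parameter $\varepsilon_0\le1/2$, take $k=1$, $\varepsilon=0.8\varepsilon_0$ and $\xi=0.2\varepsilon_0$. Then $\ell\le4/\varepsilon_0$. When the spectrum decays, $\tau_k$ can be far smaller than $n$, and the new guarantee is correspondingly stronger.

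Compared with Nyström, we remove the $d/\varepsilon$ term. For constant $k$ and $d=\varepsilon^{-2}$, the space bounds of SKPCA, Nyström and our algorithm are $\varepsilon^{-4}$, $\varepsilon^{-3}$ and $\varepsilon^{-2}$.

The gain over Nyström is in space only, and it requires $d\gg\ell\gg k$. Our time grows with $1/\xi^2$, as the feature count of [1] does at error $\xi n$. Section 3.3 makes this dependence polylogarithmic for the Gaussian kernel on bounded data. We have not optimized constants or logarithms.

## 2 Algorithm and Analysis

The algorithm has three parts, which run side by side. A few landmarks capture the top of the spectrum. A cascade of FD sketches captures the rest. A small covariance matrix is used at the end to order the coordinates.

Fix $1\le k\le n$ and $\varepsilon,\xi,\delta\in(0,1/2]$. Let $c$ be a large absolute constant, and let $c'$ be large in terms of $c$. Put

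$$p=\lceil c'\ln(n/(\varepsilon\xi\delta))\rceil,\qquad D_j=2kp\,3^j,$$

and let $J\ge2$ be the least integer with $D_J\ge cp^2/\varepsilon$. Round the following up to powers of two:

$$m_0=\frac{cp}{\xi^2},\qquad m_j=\frac{cp^2J^2D_J^2}{D_j}\quad(1\le j\le J),\qquad b=cp^2JD_J .$$

Then $J=O(p)$ and $D_J=O(p^2\ell)$. Also $n$ and every $m_j$ are at most $e^p$.

**Approximate feature maps.** Draw $m_0/2$ frequencies that are $2p$-wise independent, and define the unit vector

$$z_0(x)=\sqrt{2/m_0}\,\big(\cos\langle\omega_i,x\rangle,\ \sin\langle\omega_i,x\rangle\big)_{i\le m_0/2}.$$

A $q$-wise independent family of uniform words is stored as a random polynomial of degree $q-1$. So the frequencies take $O(pd)$ words, and $z_0(x)$ can be produced one coordinate at a time.

**Projections.** An $m\times h$ *Hadamard sketch* is a matrix $m^{-1/2}PH\Sigma$. Here $H$ is the $h\times h$ Walsh–Hadamard matrix with entries $\pm1$, $\Sigma$ is a diagonal matrix of random signs, and $P$ picks $m$ uniform rows with replacement. The signs and the row indices are two independent families, each $4p$-wise independent.

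Draw independent Hadamard sketches $S_j\in\mathbb R^{m_j\times m_{j-1}}$ for $1\le j\le J$, and $Q_j\in\mathbb R^{b\times m_j}$ for $0\le j\le J$. Set $z_j(x)=S_jz_{j-1}(x)$.

**Landmarks.** We keep one *run* for each power of two $\mu\in[\xi/k,4n]$. A run holds a set of landmarks, initially empty. When $a_t$ arrives, let $r_t$ be the component of $z_0(a_t)$ orthogonal to the feature vectors of the current landmarks. The run adds $a_t$ with probability $\pi_t=\min(1,\|r_t\|^2/\mu)$. It is abandoned if it exceeds $D_0$ landmarks.

> **Algorithm 1.**
>
> *For each point $a_t$:*
>
> 1. Offer $a_t$ to every surviving run.
> 2. For $j=1,\dots,J$, insert $z_j(a_t)$ into an FD sketch $B_j$ with $2D_{j-1}$ rows.
> 3. Form $y_t=(Q_0z_0(a_t),\dots,Q_Jz_J(a_t))$ and add $y_ty_t^T$ to a matrix $C$, initially zero.
>
> *After the stream:*
>
> 4. Take the surviving run with the smallest $\mu$. Let $V_0$ be an orthonormal basis for the feature vectors of its landmarks.
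> 5. For $j=1,\dots,J$, let $V_j$ be an orthonormal basis for the columns of $[S_jV_{j-1},\,B_j^T]$. Set $N_j=(S_jV_{j-1})^TV_j$.
> 6. Define the block matrix $\Psi$ by $[X_0,\dots,X_J]\Psi=[X_0,\ X_1-X_0N_1,\ \dots,\ X_J-X_{J-1}N_J]$.
> 7. Set $\Theta=\operatorname{diag}_j\big(((Q_jV_j)^\dagger)^T\big)\Psi$. Let $W$ hold the top $\ell$ eigenvectors of $\Theta^TC\Theta$ in order, padded with zero columns if necessary.
> 8. Return $f(x)^T=[z_0(x)^TV_0,\dots,z_J(x)^TV_J]\,\Psi W$.

As in [1], $f$ is a linear function of the random features. Unlike the map in [1], it need not be an orthogonal projection of them.

**Space.** The matrix $V_0$ is never written down. Each of the $O(p)$ runs stores its landmarks and a Cholesky factor of the Gram matrix of their features. This takes $O(D_0d+D_0^2)$ words, and it suffices for computing $\|r_t\|$, $V_0^Tz_0(x)$, $S_1V_0$ and $Q_0V_0$. For $j\ge1$, the matrices $B_j$ and $V_j$ take $O(D_jm_j)=\tilde O(\ell^2)$ words. The matrices $C,\Psi,\Theta,W$ also take $\tilde O(\ell^2)$ words.

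An $m\times h$ Hadamard sketch can be applied in $\tilde O(h+m)$ time with $O(m)$ working space. For $h\le m$ this is the fast Hadamard transform. For $h>m$, use $H_h=H_{h/m}\otimes H_m$: read the input in blocks of length $m$, transform each block, and add its signed contribution to each sampled output. So $z_0(x)$ is never stored either. The total space is $\tilde O(kd+\ell^2)$.

**Train Time.** Step 1 takes $\tilde O(kdm_0+k^2)$ time per point. Steps 2 and 3 take $\tilde O(dm_0+\ell^2)$ amortized time. Steps 4–7 take $\tilde O(kdm_0+\ell^3)$ time once. The total is $\tilde O(n(kd/\xi^2+\ell^2)+\ell^3)$.

**Test Time.** Evaluating $f$ takes $\tilde O(kd/\xi^2+\ell^2)$ time.

## 3 Error Analysis

Let $Z_j$ be the matrix with rows $z_j(a_t)^T$, and let $\hat G=Z_0Z_0^T$. Define

$$L_j=Z_jV_j,\qquad R_j=Z_j(I-V_jV_j^T),\qquad F=[F_0,\dots,F_J]=[L_0,\dots,L_J]\Psi .$$

Then $\tilde G=FWW^TF^T$. We also use the numbers

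$$\eta=\varepsilon\tau_k+\xi n,\qquad \bar\tau=\tau_k+\xi n,\qquad T=120p^2\bar\tau,\qquad \Delta=T/D_J .$$

For large $c$ we have $\Delta\le120\varepsilon\bar\tau/c\le\eta/1600$.

We use four published facts.

- **Hoeffding's inequality in Hilbert space** [24]. If the $X_i$ are independent and centered with $\|X_i\|\le c_i$, then $\Pr[\|\sum X_i\|\ge t]\le2\exp(-t^2/(2\sum c_i^2))$.
- **Matrix Bernstein** [25]. If the $X_i$ are independent, centered, symmetric $h\times h$ matrices with $\|X_i\|_2\le R$ and $\|\sum\mathbf EX_i^2\|_2\le v$, then $\Pr[\|\sum X_i\|_2\ge t]\le2h\exp(-t^2/(2v+2Rt/3))$.
- **Lieb's inequality** [25, Corollary 3.3]. For fixed symmetric $M$ and random symmetric $X$, $\mathbf E\operatorname{tr}e^{M+X}\le\operatorname{tr}\exp(M+\log\mathbf Ee^X)$.
- **Frequent Directions** [6, Theorems 1.1 and 1.5]. An FD sketch $B$ of $Z$ with $2D$ rows satisfies $0\le\|Zx\|^2-\|Bx\|^2\le\|Z-[Z]_D\|_F^2/D$ for all unit $x$. Its amortized update time is linear in the size of $B$.

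### 3.1 Spectral Error Analysis

Lemmas 1 and 2 treat the random maps, and Lemma 3 bounds the residual left by the landmarks. Lemmas 4 and 5 show that $FF^T$ is close to $\hat G$. Lemma 6 shows that $C$ determines the principal directions of $F$ accurately enough.

#### 3.1.1 Bounds for the Random Maps

**Lemma 1.** *With probability at least $1-2e^{-p}$, we have $\|G-\hat G\|_2\le\xi n/1600$ and $\tau_k(\hat G)\le\bar\tau$.*

*Proof.* Let $M=m_0/2$. The matrix $\hat G$ is the average of the $M$ matrices $G_i=(\cos\langle\omega_i,a_s-a_t\rangle)_{s,t}$. Each is positive semidefinite, has trace $n$, and has mean $G$. Let $P_\perp$ project onto the bottom $n-k$ eigenvectors of $G$, and set $X_i=(G_i-G)/M$. Both $\|X_i\|_F$ and $|\operatorname{tr}P_\perp X_i|$ are at most $2n/M$.

For fully independent frequencies, Hoeffding's inequality shows that $\|\hat G-G\|_F$ and $|\operatorname{tr}P_\perp(\hat G-G)|$ have $L^{2p}$ norm $O(n\sqrt{p/M})$. Their $2p$-th powers expand into terms that each involve at most $2p$ frequencies. So the same moment bounds hold under $2p$-wise independence.

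By Markov's inequality, for large $c$ each quantity exceeds $\xi n/1600$ with probability at most $e^{-p}$. Finally, Ky Fan's principle gives $\tau_k(\hat G)\le\operatorname{tr}P_\perp\hat G$, and $\operatorname{tr}P_\perp G=\tau_k$. ∎

**Lemma 2.** *There is an absolute constant $c_1$ with the following property. Let $X$ be a fixed matrix with $h\le e^p$ columns, $\|X\|_2\le1$ and $\|X\|_F^2\le D$. Let $0<\theta\le1$, and let $S$ be a Hadamard sketch with $m\ge c_1p^2D/\theta^2$ rows. Then $\|X(S^TS-I)X^T\|_2\le\theta$ with probability at least $1-e^{-p}$.*

*Proof.* Replacing $X$ by $(X^TX)^{1/2}$, we may assume that $X$ is $h\times h$. Write $\mathcal E=X(S^TS-I)X^T$ and $\gamma=\sqrt{D/m}$. Let $w_1,\dots,w_h$ be the columns of $X\Sigma H^T$. The average of all the $w_iw_i^T$ is $XX^T$, and $XS^TSX^T$ is the average of $m$ sampled ones.

First suppose that all signs and indices are independent, and let $u\ge p$. By Hoeffding's inequality, $\max_i\|w_i\|^2\le4uD$ except with probability $2he^{-2u}\le2e^{-u}$. Condition on such signs. Matrix Bernstein applies with $R=v=4u\gamma^2$. Taking $t=2\sqrt{uv}+2uR$ gives

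$$\Pr\big[\|\mathcal E\|_2>4u\gamma+8u^2\gamma^2\big]\le4e^{-u}\qquad(u\ge p).$$

Integrating this tail gives, for an absolute constant $c_2$,

$$\mathbf E\operatorname{tr}\mathcal E^{2p}\le h\,\big(c_2(p\gamma+p^2\gamma^2)\big)^{2p}.$$

Each term in the expansion of $\operatorname{tr}\mathcal E^{2p}$ involves at most $4p$ signs and $2p$ indices. So this bound also holds under $4p$-wise independence. For large $c_1$ we have $c_2(p\gamma+p^2\gamma^2)\le\theta/e$. Markov's inequality now bounds the failure probability by $he^{-2p}\le e^{-p}$. ∎

#### 3.1.2 Bound for the Landmarks

**Lemma 3.** *Fix features satisfying Lemma 1. With probability $1-O(p)e^{-p}$, some run survives, and*

$$\|R_0\|_2^2\le T/D_0,\qquad\|R_0\|_F^2\le T/9 .$$

*Proof.* Consider the run with threshold $\mu$, continued to the end of the stream even if it is abandoned. Let $\Lambda$ be the set of indices it selects.

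*Size.* For a fixed set $U$, the probability that $\Lambda=U$ is at most the product of the selection probabilities along $U$. By Gram–Schmidt, this product is at most $\det(\hat G_{UU})/\mu^{|U|}$. Summing principal minors gives

$$\mathbf Ee^{|\Lambda|}\le\sum_U\det(e\hat G_{UU}/\mu)=\det(I+e\hat G/\mu).$$

So $|\Lambda|\le\ln\det(I+e\hat G/\mu)+p$ except with probability $e^{-p}$.

*Residual.* Let $P_t$ be the projector onto $r_t$, with $P_t=0$ if $r_t=0$. Let $\chi_t$ indicate that $t\in\Lambda$. Conditionally on the past,

$$\log\mathbf Ee^{-\chi_tP_t}=\log\big(I-(1-e^{-1})\pi_tP_t\big)\preceq-\tfrac12\pi_tP_t .$$

By Lieb's inequality and monotonicity of the trace exponential, $\operatorname{tr}\exp\sum_{s\le t}(\pi_s/2-\chi_s)P_s$ is a supermartingale. We take the trace on the row space of $Z_0$, so the initial value is at most $n\le e^p$. Hence $\sum_t(\pi_t/2-\chi_t)P_t\preceq2pI$ except with probability $e^{-p}$.

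The selected residuals are mutually orthogonal, so $\sum_t\chi_tP_t\preceq I$. Therefore $\sum_t\pi_tP_t\preceq6pI$. A selected point has final residual zero. An unselected point has $\pi_t<1$, so $r_tr_t^T=\mu\pi_tP_t$. Its final residual is the projection of $r_t$ off the final landmark span. Thus the final residual matrix has squared spectral norm at most $6p\mu$.

*Choice of run.* Assume that both bounds hold for all $O(p)$ runs. Some threshold $\mu^*$ lies in $[\bar\tau/k,2\bar\tau/k]$. Treating the top $k$ eigenvalues separately,

$$\ln\det(I+e\hat G/\mu^*)\le k\ln(1+ek/\xi)+ek\le kp .$$

This run selects at most $kp+p\le D_0$ points, so it survives. The chosen run therefore has $\mu\le\mu^*$, and $\|R_0\|_2^2\le12p\bar\tau/k\le T/D_0$. Since $R_0R_0^T\preceq\hat G$,

$$\|R_0\|_F^2\le k\|R_0\|_2^2+\tau_k(\hat G)\le13p\bar\tau\le T/9.\qquad∎$$

#### 3.1.3 Spectral Error Bound for Algorithm 1

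The residual $R_{j-1}$ is not known until the stream ends, so the algorithm sketches $Z_j$ in its place. The two are related by

$$Z_j=R_{j-1}S_j^T+L_{j-1}(S_jV_{j-1})^T. \tag{1}$$

Step 5 puts the columns of $S_jV_{j-1}$ in the span of $V_j$. Multiplying (1) by $I-V_jV_j^T$ and by $V_j$ therefore gives

$$R_j=R_{j-1}S_j^T(I-V_jV_j^T),\qquad F_j=L_j-L_{j-1}N_j=R_{j-1}S_j^TV_j. \tag{2}$$

So each level acts on the final residual of the level before it, although there is only one pass. By induction, $V_j$ has at most $D_{j-1}+2D_{j-1}=D_j$ columns.

**Lemma 4.** *Fix features and landmarks satisfying Lemmas 1 and 3. With probability $1-O(np)e^{-p}$, the following hold for all $0\le j\le J$, with $j<J$ in (b).*

- *(a) $\|R_j\|_2^2\le T/D_j$ and $\|R_j\|_F^2\le(1+1/J)^j\,T/9$.*
- *(b) $\|R_j(S_{j+1}^TS_{j+1}-I)R_j^T\|_2\le\Delta/J$ and $\|S_{j+1}V_j\|_2\le\sqrt2$.*
- *(c) $\Gamma_j:=V_j^TQ_j^TQ_jV_j\succeq I/2$ and $\|R_jQ_j^TQ_jV_j\|_2\le\frac12\sqrt{\Delta/(J+1)}$.*

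*Proof.* Lemma 3 gives (a) for $j=0$. The matrices $V_j$ and $R_j$ are determined by the features, the landmarks and $S_1,\dots,S_j$. Condition on these, and assume (a) at level $j$. The sketches $S_{j+1}$ and $Q_j$ are independent of this conditioning. Define

$$X_j=\begin{bmatrix}V_j^T\\ \sqrt{D_j/T}\,R_j\end{bmatrix},\qquad\theta_j=\frac{D_j}{JD_J},\qquad\theta_j'=\frac12\sqrt{\frac{D_j}{(J+1)D_J}} .$$

Since $R_jV_j=0$, we have $\|X_j\|_2\le1$. Also $\|X_j\|_F^2\le2D_j$.

We apply Lemma 2 to $X_j$ with each of the two sketches, and to each normalized nonzero row of $R_j$ with accuracy $1/J$. The values of $m_{j+1}$ and $b$ are large enough for all of these. Except with probability $(n+2)e^{-p}$,

$$\begin{gathered}\|X_j(S_{j+1}^TS_{j+1}-I)X_j^T\|_2\le\theta_j,\qquad\|X_j(Q_j^TQ_j-I)X_j^T\|_2\le\theta'_j,\\ \|R_jS_{j+1}^T\|_F^2\le(1+1/J)\|R_j\|_F^2 .\end{gathered}\tag{3}$$

The diagonal blocks of the first inequality give (b). The upper-left and lower-left blocks of the second give (c). The third, together with (2), gives the Frobenius bound in (a) at level $j+1$.

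For the spectral bound, (1) shows that $Z_{j+1}-R_jS_{j+1}^T$ has rank at most $D_j$. Hence

$$\|Z_{j+1}-[Z_{j+1}]_{D_j}\|_F^2\le\|R_jS_{j+1}^T\|_F^2\le eT/9<T/3 .$$

A unit vector $x$ orthogonal to $V_{j+1}$ has $B_{j+1}x=0$. The FD guarantee then gives $\|Z_{j+1}x\|^2\le T/(3D_j)=T/D_{j+1}$, which completes the induction. A union bound over the levels finishes the proof. ∎

**Lemma 5.** *Under the conclusions of Lemma 4, $\|\hat G-FF^T\|_2\le2\Delta$.*

*Proof.* We have $\hat G=F_0F_0^T+R_0R_0^T$. By (2), $R_{j-1}S_j^TS_jR_{j-1}^T=F_jF_j^T+R_jR_j^T$. Summing over $j$ gives

$$\hat G-FF^T=R_JR_J^T+\sum_{j=1}^JR_{j-1}(I-S_j^TS_j)R_{j-1}^T .$$

The first term has norm at most $\Delta$ by (a). Each term of the sum has norm at most $\Delta/J$ by (b). ∎

**Lemma 6.** *Under the conclusions of Lemma 4, there is a matrix $F'$ with $F'^TF'=\Theta^TC\Theta$ and $\|F-F'\|_2\le\frac52\sqrt\Delta$.*

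*Proof.* Let $Y=[Z_0Q_0^T,\dots,Z_JQ_J^T]$, so that $C=Y^TY$. Take $F'=Y\Theta=[L'_0,\dots,L'_J]\Psi$. Since $Z_j=L_jV_j^T+R_j$,

$$L'_j=Z_jQ_j^TQ_jV_j\Gamma_j^{-1}=L_j+R_jQ_j^TQ_jV_j\Gamma_j^{-1}.$$

By (c), $\|L'_j-L_j\|_2^2\le\Delta/(J+1)$. The $J+1$ differences, placed side by side, therefore have norm at most $\sqrt\Delta$. By (b), $\|\Psi\|_2\le1+\max_j\|N_j\|_2\le1+\sqrt2<5/2$. ∎

These lemmas combine to give the main result.

**Theorem 7.** *Let $1\le k\le n$ and $\varepsilon,\xi,\delta\in(0,1/2]$, and put $\ell=k+\lceil2/\varepsilon\rceil$. Algorithm 1 makes one pass, uses $\tilde O(kd+\ell^2)$ words, and returns $f:\mathbb R^d\to\mathbb R^\ell$. With probability at least $1-\delta$,*

$$\|G-\tilde G\|_2\le\eta=\varepsilon\tau_k(G)+\xi n,$$

*and, simultaneously for every $r\le\ell$,*

$$\|G-\tilde G^{(r)}\|_2^{1/2}\le\lambda_{r+1}(G)^{1/2}+\tfrac14\eta^{1/2}.$$

*Proof.* The space was bounded in Section 2. The lemmas fail with total probability $O(np)e^{-p}\le\delta$, so assume that they all hold. By Lemmas 1 and 5,

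$$\beta:=\|G-FF^T\|_2\le3\eta/1600 .$$

Let $W_r$ be the first $r$ columns of $W$. These are the leading right singular vectors of $F'$. Using Lemma 6 twice,

$$\|F(I-W_rW_r^T)\|_2\le\sigma_{r+1}(F')+\tfrac52\sqrt\Delta\le\sigma_{r+1}(F)+5\sqrt\Delta .$$

By Weyl's inequality, $\sigma_{r+1}(F)^2\le\lambda_{r+1}(G)+\beta$. Since $G-\tilde G^{(r)}=(G-FF^T)+F(I-W_rW_r^T)F^T$,

$$\|G-\tilde G^{(r)}\|_2^{1/2}\le\lambda_{r+1}(G)^{1/2}+2\sqrt\beta+5\sqrt\Delta\le\lambda_{r+1}(G)^{1/2}+\frac{2\sqrt3+5}{40}\sqrt\eta .$$

The last coefficient is less than $1/4$, which proves the second claim.

For the first claim take $r=\ell$. Then $\lambda_{\ell+1}(G)\le\tau_k/(\ell+1-k)\le\eta/2$, and $1/\sqrt2+1/4<1$. ∎

The proof uses only the conclusions of Lemma 1 and the bound $\|z_0(a_t)\|\le1$. So it also applies to the linear kernel on the unit ball, with $z_0(x)=x$ padded with zeros and $p$ increased by $O(\log d)$. The $\Omega(\ell d)$ space bound of [6] for covariance matrices therefore does not extend to Gram matrices.

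### 3.2 Frobenius Error Analysis

The Frobenius bound of [1] has additive term $\varepsilon\sqrt r\,n$ at rank $r$. A standard perturbation argument turns Theorem 7 into a tail version of it.

**Corollary 8.** *On the event of Theorem 7, for every $r$,*

$$\|G-[\tilde G]_r\|_F\le\|G-[G]_r\|_F+2\sqrt{2r}\,(\varepsilon\tau_k+\xi n).$$

*Proof.* Let $x=\|G-[\tilde G]_r\|_F$ and $y=\|G-[G]_r\|_F$. Expanding $\|\tilde G-[\tilde G]_r\|_F^2\le\|\tilde G-[G]_r\|_F^2$ gives

$$x^2-y^2\le2\langle\tilde G-G,\ [\tilde G]_r-[G]_r\rangle .$$

The matrix $[\tilde G]_r-[G]_r$ has rank at most $2r$ and Frobenius norm at most $x+y$. So the right side is at most $2\eta\sqrt{2r}(x+y)$, and the claim follows. ∎

### 3.3 Faster Features for the Gaussian Kernel

**Proposition 9.** *Let $K(x,y)=e^{-\|x-y\|^2/2}$, and suppose that $\|a_t\|\le\rho$ for all $t$. The guarantees of Theorem 7 can be achieved in space $\tilde O(kd+\ell^2)$, with amortized update time and test time $\tilde O(d\ell^2)$. Here $\tilde O$ also hides powers of $1+\rho$ and $\log d$.*

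*Proof.* Replace the Fourier features by

$$z_0(x)=e^{-\|x\|^2/2}\bigoplus_{i=0}^qx^{\otimes i}/\sqrt{i!} .$$

Then $G-\hat G$ is positive semidefinite. Its diagonal entries are $\Pr[\mathrm{Poisson}(\|a_t\|^2)>q]\le e^{\rho^2}2^{-q}$. So the conclusions of Lemma 1 hold for some $q=O(\rho^2+\log(1/\xi))$. An inner product of two feature vectors takes $O(d+q)$ time, and the landmark runs need nothing else.

It remains to replace $S_1$ and $Q_0$. Take independent Hadamard sketches $\Omega_1,\dots,\Omega_q$ with $m^*$ rows, padding their inputs with zeros. Compute

$$w_q=1,\qquad w_{i-1}=\Omega_i\big(1,\ i^{-1/2}x\otimes w_i\big).$$

This takes $\tilde O(dm^*)$ time and $\tilde O(d+m^*)$ space. To see that it is linear in $z_0(x)$, consider

$$s_i=\Big(\bigoplus_{j<i}x^{\otimes j}/\sqrt{j!}\Big)\oplus\big(x^{\otimes i}\otimes w_i/\sqrt{i!}\big).$$

The vector $s_{i-1}$ is obtained from $s_i$ by applying $\Omega_i$ to $d^{i-1}$ disjoint blocks of coordinates and keeping the rest. Hence $e^{-\|x\|^2/2}w_0=\Pi z_0(x)$ for a linear map $\Pi$.

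Let $\theta=1/(4JD_J)$. Build the $\Omega_i$ with parameter $p'=O(p+q\log(2d))$ in place of $p$, and with $m^*=O((p'q/\theta)^2)=\tilde O(\ell^2)$. Apply Lemma 2 with accuracy $\theta/(2q)$ to each block at each stage. A union bound shows that $\Pi$ preserves the squared norm of a fixed vector within $1\pm\theta$, except with probability $e^{-p}$.

Apply this to the sums and differences of all pairs of normalized nonzero rows of $X_0$. The total failure probability is $O((n+D_0)^2)e^{-p}$, which is at most $\delta/2$ for large $c'$. By polarization,

$$\|X_0(\Pi^T\Pi-I)X_0^T\|_F\le\theta\|X_0\|_F^2\le\theta_0/2\le\theta_0'/2 .$$

Now use $S_1\Pi$ and $Q_0\Pi$ in the algorithm, where $S_1$ and $Q_0$ have $m^*$ columns. Apply Lemma 2 to $X_0\Pi^T/2$ with accuracies $\theta_0/8$ and $\theta_0'/8$, and to the normalized rows of $R_0\Pi^T$ with accuracy $1/(2J)$. For large $c$ this gives (3) at level $0$. The rest of the analysis uses these two maps only through linearity and (3). ∎

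## 4 Space Lower Bounds

In this section $K(x,y)=e^{-\|x-y\|^2/2}$. An algorithm keeps $s$ bits between points. It has unlimited computation and free access to a random string. Its final state and the random string determine an arbitrary map $f:\mathbb R^d\to\mathbb R^\ell$. It must meet its guarantee with probability at least $2/3$ on every stream. The hard streams below can be taken to have length polynomial in $k/\varepsilon$.

**Lemma 10.** *There is a constant $c_3>0$ such that, if $\ell\le c_3/\varepsilon^2$ and $d\ge2\ell$, the guarantee $\|G-\tilde G\|_2\le2\varepsilon n$ requires $s=\Omega(1/\varepsilon^2)$.*

*Proof.* Put $h=2\ell$ and $q=\lfloor1/(1024\varepsilon^2h)\rfloor$. For small $c_3$ we have $q\ge1$ and $qh\ge1/(2048\varepsilon^2)$. Draw $U\in\{\pm1\}^{q\times h}$ uniformly, and let $u_i$ be its $i$-th row divided by $\sqrt h$. The stream contains $2h$ copies of each $u_i$ and $q$ copies of each of $\pm e_1,\dots,\pm e_h$. Thus $n=4qh$, and

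$$K(u_i,e_j)-K(u_i,-e_j)=\alpha U_{ij},\qquad\alpha=\frac2e\sinh\frac1{\sqrt h}\ge\frac1{2\sqrt h}.$$

Define $\tilde U_{ij}=\langle f(u_i),f(e_j)-f(-e_j)\rangle/\alpha$. Let $x_i\in\mathbb R^n$ be the normalized indicator of the block of copies of $u_i$. Let $y_j$ be the normalized difference of the indicators of the blocks for $e_j$ and $-e_j$. Both families are orthonormal, and

$$x_i^T(G-\tilde G)y_j=\alpha\sqrt{qh}\,(U-\tilde U)_{ij}.$$

If the algorithm succeeds, then $\|U-\tilde U\|_2\le16\varepsilon h\sqrt q$. Hence $\|U-\tilde U\|_F^2\le256\varepsilon^2q^2h^2\le qh/4$.

The rows of $\tilde U$ lie in a subspace $\mathcal L\subseteq\mathbb R^h$ of dimension at most $\ell=h/2$. This subspace depends only on the vectors $f(\pm e_j)$. Success therefore implies

$$\sum_i\operatorname{dist}(U_{i,:},\mathcal L)^2\le qh/4 .$$

For fixed $\mathcal L$, the left side is $\sigma^TP\sigma$, where $\sigma$ is a vector of $qh$ independent signs and $P$ is a projector of rank at least $qh/2$. The Hanson–Wright inequality [26] states that

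$$\Pr[|\sigma^TP\sigma-\operatorname{tr}P|\ge t]\le2\exp\big(-\Omega(\min(t^2/\|P\|_F^2,\ t/\|P\|_2))\big).$$

So the event has probability at most $2e^{-\Omega(qh)}$.

Fix a random string that succeeds on at least two thirds of the matrices $U$. It leaves at most $2^s$ possible subspaces, so $2/3\le2^{s+1}e^{-\Omega(qh)}$. ∎

**Lemma 11.** *There is a constant $c_4$ such that, if $k\ge2$, $d\ge c_4\ell\log(2d)$ and $\xi\le1/(20kd)$, the guarantee $\|G-\tilde G\|_2\le\varepsilon\tau_k+\xi n$ requires $s=\Omega(kd)$.*

*Proof.* Let $q=\lfloor k/2\rfloor$. Alice holds $u_1,\dots,u_q\in\{0,1\}^d$ and Bob holds $v_1,\dots,v_q\in\{0,1\}^d$. Computing $\sum_i\langle u_i,v_i\rangle\bmod2$ with probability $2/3$ requires $\Omega(qd)$ bits of communication, even with shared randomness [27].

Alice streams $n/(2q)$ copies of each $u_i/\sqrt d$ and sends the state to Bob. He continues with $n/(2q)$ copies of each $v_i/\sqrt d$. There are at most $k$ distinct points, so $\tau_k=0$.

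Suppose that the algorithm succeeds. Testing $G-\tilde G$ against normalized block indicators gives

$$|K(x,y)-\langle f(x),f(y)\rangle|\le2q\xi\le1/(20d)$$

for all stream points $x,y$. In particular, $\|f(x)\|\le2$.

Bob sends back the final state, the total Hamming weight of the $v_i$ modulo $4$, and each $f(v_i/\sqrt d)$ to Euclidean accuracy $1/(40d)$. Alice can now compute each $K(u_i/\sqrt d,v_i/\sqrt d)$ to within $0.1/d$. This value is $e^{-h_i/(2d)}$, where $h_i$ is the Hamming distance between $u_i$ and $v_i$. Its possible values are at least $0.3/d$ apart, so she learns every $h_i$. Since $h_i=|u_i|+|v_i|-2\langle u_i,v_i\rangle$, she learns the required parity.

The protocol uses $2s+O(q\ell\log(2d))$ bits. For large $c_4$ this forces $s=\Omega(qd)$. ∎

**Theorem 12.** *Let $k\ge2$, $d\ge c_4\ell\log(2d)$ and $\xi\le\min(\varepsilon,1/(20kd))$. Any one-pass algorithm that returns an $\ell$-dimensional embedding with $\|G-\tilde G\|_2\le\varepsilon\tau_k+\xi n$ for the Gaussian kernel uses $\Omega(kd+1/\varepsilon^2)$ bits.*

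*Proof.* Lemma 11 gives $\Omega(kd)$. If $\ell>c_3/\varepsilon^2$, this is already $\Omega(1/\varepsilon^2)$, because $d\ge\ell$. Otherwise Lemma 10 applies, since $\varepsilon\tau_k+\xi n\le2\varepsilon n$. ∎

**Words and bits.** In the model of this section, Algorithm 1 needs to store only its landmarks, the $B_j$ and $C$. The Cholesky factors can be recomputed. Round the entries of the $B_j$ and $C$ to $O(p)$ bits after each point. All dimensions and entries are at most $e^{O(p)}$, so the accumulated change in each $B_j^TB_j$ and in $C$ can be kept below $e^{-2p}$ in nuclear norm.

This adds $O(e^{-2p})$ to the FD bound, whose proof is a sum over the steps. It changes $\Theta^TC\Theta$ by $O(e^{-2p})$, since $\|\Theta\|_2\le\sqrt2(1+\sqrt2)$. The slack in Lemma 4 and Theorem 7 absorbs both changes. So on inputs with $O(p)$-bit coordinates, the algorithm uses $\tilde O(kd+\ell^2)$ bits.

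For $\ell=k+\lceil2/\varepsilon\rceil\le d$ this is $\tilde O(kd+1/\varepsilon^2)$. Theorems 7 and 12 therefore match up to logarithmic factors.
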